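# Sharp thresholds for bounded-rank quantum-state tomography with random bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Haar-random orthonormal bases are needed to single out a given rank-$r$ state among all quantum states. For every fixed $r$, in the limit of large dimension, the answer is exactly $6r+1$. With $6r+1$ bases the reconstruction is robust in trace norm, with a constant independent of the dimension. With $6r$ bases there is a second state, a constant distance away, with identical outcome probabilities. Pure states thus require seven bases, one more than numerical work in small dimensions had suggested. We also find a sharp criterion, depending only on the outcome probabilities, for the data to certify that a state has a dominant eigenvalue. For a flat spectrum of rank $r$ it gives a second threshold, at exactly $4r+1$ bases.

## I. Introduction

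Quantum-state tomography (QST) of a low-rank state needs far fewer measurement settings than QST of a general state. The saving is most useful when the data exclude every other state, whatever its rank. The rank then need not be assumed, and the state can be found by convex optimization.

Baldwin, Deutsch, and Kalev [1] call such measurements *strictly-complete*. They proposed to implement them with a few Haar-random bases, and tested the proposal on random states in dimensions $11\le d\le51$. Rank one required six bases in every dimension, rank two required seven to nine, and rank three required nine to thirteen. The law behind these numbers was left open.

Several related results are known. Voroninski [2] proved that an unspecified constant number of Haar-random bases recovers a fixed pure state, and Kueng [3] studied low-rank recovery from random bases. Five specially designed bases determine every pure state among all states [4]. Xiao, Yang, and Zhu [5] recently showed that five Haar-random bases stably distinguish pure states from one another, which does not exclude mixed competitors.

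Sharp thresholds are known for independent Gaussian observables [6]. The count is $3rd$ for real matrices, and its complex counterpart is $6rd$. Abbasi, Salehi, and Hassibi [7] state the real count also for independent rank-one measurements. These results do not cover orthonormal bases, whose vectors are dependent. Even as a heuristic, the count $6rd$ cannot decide the case of $6r$ bases, which lies on its boundary.

This article has two main results. (i) A rank-$r$ state requires exactly $6r+1$ random bases as $d\to\infty$. For ranks one, two, and three the numbers are 7, 13, and 19. (ii) An explicit function of the outcome probabilities decides whether they are compatible with a highly mixed state. This second result holds for all data simultaneously. It bears on the closing question of Ref. [1], about certifying dominant eigenvalues without full tomography.

The proofs draw on the conditioning technique of message-passing algorithms [8,9], on norm computations for free operators [10], and on inexact dual certificates [11].

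We state the theorems in Sec. II and prove the second in Sec. III. In Sec. IV we construct vectors with prescribed amplitudes in all the bases at once. In Sec. V we use them to prove the first theorem, and we conclude in Sec. VI. Random-matrix estimates and moment calculations are in the appendices.

## II. Two thresholds for random bases

Let $U_1,\dots,U_k$ be independent Haar-random $d\times d$ unitaries, with $k\ge2$. Denote their $m=kd$ columns by $|e_i\rangle$. The indices belonging to $U_j$ form *block* $j$. The measurement map is
$$\mathcal M[X]=\big(k^{-1}\langle e_i|X|e_i\rangle\big)_{i=1}^m .$$
We write $\|\cdot\|_1$ for the trace norm or the $\ell_1$ norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Hermitian matrices satisfy $\|\mathcal M[X]\|_1\le\|X\|_1$.

Throughout, $k$ and $r$ are fixed and $d\to\infty$. Constants never depend on $d$. "With high probability" (w.h.p.) means with probability tending to one, and $o(1)$ refers to convergence in probability.

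**Theorem 1 (strict completeness):** Let $\Pi$ be a rank-$r$ projector chosen independently of the bases. There are constants $c,C>0$, depending only on $r$ and $k$, with the following properties.

(a) If $k\ge6r+1$, then w.h.p.
$$\|X-\rho\|_1\le C\,\|\mathcal M[X]-\mathcal M[\rho]\|_1$$
for every state $\rho$ supported in $\Pi$ and every positive semidefinite (PSD) matrix $X$.

(b) If $k\le6r$, then w.h.p. the following holds for every state $\rho$ with support $\Pi$. There is a state $\sigma$ with
$$\mathcal M[\sigma]=\mathcal M[\rho],\qquad \mathrm{Tr}\,\sigma(1-\Pi)\ge c\lambda ,$$
where $\lambda$ is the smallest nonzero eigenvalue of $\rho$.

By Fubini's theorem, a typical choice of bases has these properties for all but a vanishing Haar fraction of supports. Part (a) and the triangle inequality give a dimension-free guarantee for realistic data.

**Corollary 1 (robustness):** Let $k\ge6r+1$. Let $\omega$ be a state, independent of the bases, whose $r$ largest eigenvalues sum to $1-\delta$. Then w.h.p., whenever $\|\mathbf f-\mathcal M[\omega]\|_1\le\epsilon$, every PSD matrix $\hat X$ with $\|\mathbf f-\mathcal M[\hat X]\|_1\le\epsilon$ satisfies
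$$\|\hat X-\omega\|_1\le2C\epsilon+2(C+1)\delta .$$

To state the second theorem, write $\langle v\rangle$ for the mean of a vector $v\in\mathbb R^m$, and $\langle v\rangle_j$ for its mean over block $j$. Operations on such vectors are entrywise.

**Definition 1:** A *profile* is a vector $q\ge0$ with $\langle q\rangle_j=1$ for all $j$. The profile of a state $\sigma$ is $q_i=d\langle e_i|\sigma|e_i\rangle$. We set
$$S(q)=\sum_{j=1}^k\big(1-\langle\sqrt q\rangle_j^2\big).$$

Each summand is the infidelity between one outcome distribution and the uniform distribution.

**Theorem 2 (dominant eigenvalues):** Fix $\gamma\in(0,1)$.

(a) There is $c>0$ such that, w.h.p., every state whose profile has $S\ge1+\gamma$ has an eigenvalue of at least $c$.

(b) Fix also $L_0,\epsilon>0$. W.h.p., every profile with $S(q)\le1-\gamma$ and $\langle q^2\rangle\le L_0$ is exactly the profile of a state whose eigenvalues are all at most $\epsilon$.

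The states and profiles here may depend on the bases.

**Corollary 2:** Let $\rho$ be independent of the bases, with fixed nonzero eigenvalues $\lambda_1,\dots,\lambda_r$. For independent standard complex Gaussians $g_l$, define $\kappa$ by
$$\frac1\kappa=1-\Big(\mathbb E\sqrt{\textstyle\sum_l\lambda_l|g_l|^2}\Big)^2 .$$
If $k>\kappa$, then w.h.p. every state with the same data as $\rho$ has an eigenvalue above a positive constant. If $k<\kappa$, then w.h.p. some state with the same data has all its eigenvalues below any prescribed $\epsilon>0$. When all $\lambda_l=1/r$, we have $4r<\kappa<4r+1$.

*Proof:* The profile of $\rho$ satisfies $S(q)\to k/\kappa$ by the law of large numbers, and $\mathbb E\langle q^2\rangle\le2$. Apply Theorem 2 with $L_0$ arbitrarily large. For a flat spectrum the expectation in the definition of $\kappa$ equals $\Gamma(r+\frac12)/(\sqrt r\,\Gamma(r))$. The bounds follow from $\Gamma(x+1)^2>(x+\frac14)\Gamma(x+\frac12)^2$ [12], applied at $x=r-\frac12$ and $x=r$. $\square$

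A pure state therefore passes through three regimes. With at most four bases it cannot be told from a highly mixed state. With five or six, the data certify a dominant eigenvalue but do not identify the state. With seven, they identify it robustly.

## III. The measurement vectors of highly mixed states

Let $A$ be the $m\times d$ matrix with rows $\langle e_i|$, so that $A^\dagger A=k$. The measured observables are
$$H(D)=\sum_iD_i|e_i\rangle\langle e_i|,\qquad D\in\mathbb R^m .$$
They satisfy $\|H(D)\|\le k\max_i|D_i|$. A state with profile $q$ has $\mathrm{Tr}\,H(D)\sigma=k\langle Dq\rangle$.

We use concentration of measure on $U(d)^k$ [13]. A function with Lipschitz constant $\Lambda$ in the Frobenius metric deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cd\epsilon^2/\Lambda^2}$, where $c$ is universal. Four further facts are proved in Appendix A.

**Lemma 1:** Fix $L>1$, $\epsilon>0$, $\gamma\in(0,1)$, and an integer $\ell$.

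(i) Consider products of at most $\ell$ matrices of norm at most $L$, each diagonal in one of the bases. Their normalized traces are, up to $o(1)$, those given by free independence of the $k$ diagonal algebras. The error is uniform over all such products, including those chosen after the bases.

(ii) For deterministic $T\in[1/L,L]^m$, let $H_T=H(D)$ with $D_i=\langle T\rangle_j/T_i$ on block $j$. Then $\Pr(H_T\ge k-1-\epsilon)\to1$, uniformly in $T$.

(iii) There is $K\ge1$ such that, w.h.p., every set of at most $(1-\gamma/2)d$ of the vectors $|e_i\rangle$ has Gram matrix $\ge1/K$.

(iv) If $k>4r$, there is $c_0>0$ such that, w.h.p., $\|\mathcal M[\Delta]\|_1\ge c_0\|\Delta\|_1$ for all Hermitian $\Delta$ with $(1-\Pi)\Delta(1-\Pi)=0$.

Let $\mathcal C_N$ be the set of states with $\|\sigma\|\le1/N$. The minimum of $\mathrm{Tr}\,H\sigma$ over $\mathcal C_N$ is the mean of the $N$ lowest eigenvalues of $H$.

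### A. Certifying a dominant eigenvalue

*Proof of Theorem 2(a):* Put $L=6k/\gamma$. Given a state $\sigma$ with profile $q$, let $T$ be $\sqrt q$ clipped to $[1/L,L]$. Both $\langle T\rangle_j$ and $\langle q/T\rangle_j$ are at most $\langle\sqrt q\rangle_j+1/L$. Hence $S(q)\ge1+\gamma$ implies
$$\mathrm{Tr}\,H_T\sigma\le k-1-\gamma/2 .$$

Now let $\Phi(T)=\min_{\sigma'\in\mathcal C_N}\mathrm{Tr}\,H_T\sigma'$. For deterministic $T$, Lemma 1(ii) gives $\mathbb E\Phi(T)\ge k-1-o(1)$. Since $\|\sigma'\|_F\le N^{-1/2}$, the Lipschitz constant of $\Phi(T)$ in the unitaries is at most $2L^2\sqrt{k/N}$.

A sufficiently fine sup-norm net of $[1/L,L]^m$ has $e^{O(d)}$ points, with a constant independent of $N$. For large fixed $N$, concentration and a union bound give $\Phi(T)>k-1-\gamma/2$ for all $T$, w.h.p. Thus $\sigma\notin\mathcal C_N$. $\square$

### B. Constraints on positive observables

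For the converse we build a test state as a sum of products of diagonal matrices.

**Lemma 2:** Fix $L,N,\gamma$. Let $B$ be a set of at most $(1-\gamma/2)d$ indices. Suppose that $|D|\le L$ off $B$ and that $H(D)$ has at most $N$ negative eigenvalues. Let $q'\le L$ be a profile that vanishes on $B$, with $S(q')\le1-\gamma/2$. Then $\langle Dq'\rangle\ge-o(1)$, uniformly over these choices.

*Proof:* Write $\|X\|_2^2=d^{-1}\mathrm{Tr}\,X^\dagger X$, $\pi_j=1-\langle\sqrt{q'}\rangle_j^2$, and $S=\sum_j\pi_j$. Let $Z_j$ be diagonal in basis $j$, with entries $\sqrt{q'_i}/\langle\sqrt{q'}\rangle_j-1$. It is bounded and traceless, and $\|Z_j\|_2^2=\pi_j/(1-\pi_j)$.

A *word* is a product $Z_{j_1}\cdots Z_{j_n}$ with distinct neighboring indices. The empty word is the identity. By Lemma 1(i), up to $o(1)$, distinct words are orthogonal and the norm of a word is the product of the norms of its letters. We have $\sum_{l\ne j}\pi_l\le S(1-\pi_j)$. By induction, the words of length $n$ beginning with $j$ have total squared norm at most $\pi_jS^{n-1}/(1-S)+o(1)$.

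Let $X$ be the sum of all words of length at most $\ell$. Up to $o(1)$, $\|X\|_2$ lies between 1 and a constant independent of $\ell$. For each $j$,
$$X=(1+Z_j)X_j+R_j .$$
Here $X_j$ and $R_j$ sum the words not beginning with $j$, of length less than $\ell$ and equal to $\ell$, respectively.

Let $\doteq$ denote equality up to errors that vanish when $d\to\infty$ and then $\ell\to\infty$. We have $\|R_j\|_2\doteq0$. If $W$ is bounded and diagonal in basis $j$, with entries $w_i$, freeness gives
$$d^{-1}\mathrm{Tr}\,X^\dagger WX\doteq\|X_j\|_2^2\,\frac{\langle wq'\rangle_j}{\langle\sqrt{q'}\rangle_j^2}\doteq\|X\|_2^2\,\langle wq'\rangle_j .$$
The second step uses the first with $W=1$. Summing over blocks,
$$d^{-1}\mathrm{Tr}\,X^\dagger H(D1_{B^c})X\doteq k\|X\|_2^2\,\langle Dq'\rangle. \tag{1}$$

Let $P_B$ project onto the span of the $|e_i\rangle$ with $i\in B$. Lemma 1(iii) gives $P_B\le K\sum_{i\in B}|e_i\rangle\langle e_i|$. For $i\in B$ in block $j$ we have $\langle e_i|X=\langle e_i|R_j$. Hence $\|P_BX\|_2\doteq0$.

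Project the columns of $X$ onto the orthogonal complement of these vectors and of the negative eigenvectors of $H(D)$, and call the result $X'$. The eigenvectors add at most $N$ dimensions, and $\|X\|$ is bounded for fixed $\ell$. So $\|X'-X\|_2\doteq0$. Finally,
$$\mathrm{Tr}\,X'^\dagger H(D1_{B^c})X'=\mathrm{Tr}\,X'^\dagger H(D)X'\ge0 ,$$
and Eq. (1) proves the claim. $\square$

To match data exactly, we need a strict inequality and a way to handle very large coefficients. Fix a profile $q$ with $S(q)\le1-\gamma$, and call $\langle q1_B\rangle$ the *weight* of a set $B$. If $B$ has weight at most $2\eta$ and contains $b_j$ indices of block $j$, then
$$\langle\sqrt q\rangle_j\le\sqrt{2k\eta}+\sqrt{1-b_j/d}.$$
We can therefore fix $\eta=\eta(k,\gamma)<1/(2k)$ so that every such set has at most $(1-\gamma/2)d$ elements.

**Definition 2:** The *scale* $s(D)$ is the least $s\ge0$ for which $\{i:|D_i|>s\}$ has weight at most $\eta$. A *gauge shift* adds a constant to each block of $D$, with the $k$ constants summing to zero. We call $D$ *normalized* if $s(D)=1$ and no gauge shift lowers its scale.

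Gauge shifts preserve $H(D)$ and $\langle Dq\rangle$. The scale is continuous and tends to infinity with the size of the shift, so some shift minimizes it.

**Lemma 3:** For every $C$ there is $\delta=\delta(k,\gamma,C)>0$ such that, for fixed $L$ and $N$, the following holds w.h.p. Let $q$ be any profile with $S(q)\le1-\gamma$, and let $H(D)$ have at most $N$ negative eigenvalues.

(a) If $H(D)\ge-\Lambda$ with $\Lambda\ge0$, then $D\ge-kKs(D)-K\Lambda1_I$ for a set $I$ of at most $N$ indices.

(b) Let $D$ be normalized. Let $B$ have weight at most $\delta$, with $|D|,q\le L$ off $B$, and put $p=q1_{B^c}$. If $\langle|D|p\rangle\le C$, then $\langle Dp\rangle\ge\delta$.

*Proof:* (a) Let $s=s(D)$ and $B_0=\{|D|>s\}$. By Lemma 1(iii), any amplitudes $w$ on $B_0$ are realized as $w_i=\langle e_i|\psi\rangle$ by a vector $\psi$ that is linear in $w$ and has $|\psi|^2\le K|w|^2$. Then
$$-K\Lambda|w|^2\le\langle\psi|H(D)|\psi\rangle\le\sum_{i\in B_0}(D_i+kKs)|w_i|^2 .$$
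Thus $I=\{D<-kKs\}$ has at most $N$ elements, and the stated bound holds on it.

(b) Set $c_j=\langle Dp\rangle_j/\langle p\rangle_j$ and $\bar c=k^{-1}\sum_jc_j$. On block $j$ define
$$p'=p\,[1-t\,\mathrm{sgn}(D-c_j)],\qquad q'=p'/\langle p'\rangle_j .$$
For a small $t=t(k,\gamma)>0$ and all small $\delta$, the profile $q'$ is bounded by $4L$ and has $S(q')\le1-\gamma/2$. We have
$$\langle Dq'\rangle_j=c_j-t\,\langle|D-c_j|p\rangle_j/\langle p'\rangle_j ,$$
so Lemma 2 gives
$$\bar c\ge\frac t{2k}\sum_j\langle|D-c_j|p\rangle_j-o(1). \tag{2}$$

Suppose $|\bar c|<1/2$. Subtracting $c_j-\bar c$ is a gauge shift, so $|D-c_j|\ge1/2$ on a set of weight at least $\eta$. For $\delta\le\eta/2$, Eq. (2) then gives $\bar c\ge t\eta/8-o(1)$. If $|\bar c|\ge1/2$, the same bound holds because Eq. (2) excludes $\bar c\le-1/2$.

Finally, $|\langle Dp\rangle-\bar c|\le Ck\delta/(1-k\delta)$. A small enough $\delta$ completes the proof. $\square$

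### C. Matching the data exactly

*Proof of Theorem 2(b):* Fix $N\ge1/\epsilon$, and suppose that $q$ is not the profile of any state in $\mathcal C_N$. A separating hyperplane gives $D$ such that $k\langle Dq\rangle$ is less than the mean of the $N$ lowest eigenvalues of $H(D)$.

Add a constant to $D$ so that the $N$th eigenvalue is zero, and call the lowest one $-\Lambda$. Then $k\langle Dq\rangle<-\Lambda/N$. Pass to a gauge of minimal scale.

Take $I$ from Lemma 3(a). Its weight is at most $\sqrt{L_0N/m}$. For large $d$, the vector $D'=D+K\Lambda1_I$ therefore satisfies
$$D'\ge-kKs(D),\qquad\langle D'q\rangle<0 .$$
This forces $s(D)>0$, so we can rescale $D$ to be normalized. Then $\langle|D'|q\rangle\le2kK$.

The set $B=I\cup\{|D|>L\}\cup\{q>L\}$ has weight at most $(2kK+L_0)/L+o(1)$. Moreover,
$$\langle|D|q1_{B^c}\rangle\le2kK,\qquad\langle Dq1_{B^c}\rangle\le kK\langle q1_B\rangle .$$
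For large $L$ this contradicts Lemma 3(b). $\square$

## IV. Building vectors with prescribed amplitudes

Write $\Pi=VV^\dagger$, with $V$ a $d\times r$ isometry, and put $G=\sqrt d\,AV$. For matrices with a bounded number of columns, $X\approx Y$ means $\|X-Y\|_F=o(\sqrt d)$.

### A. Revealing the bases gradually

We reveal the unitaries through a bounded number of adaptive queries. At each stage $U_j$ is known on a subspace $\mathcal L_j$. A *forward* query reveals $U_jv$ for some $v\perp\mathcal L_j$. A *backward* query reveals $U_j^\dagger v$ for some $v\perp U_j\mathcal L_j$. Query vectors have norm $\sqrt d$.

Given the history, the unrevealed parts of the $U_j$ are independent Haar isometries. Each answer is thus uniform on the sphere of a subspace of bounded codimension. We generate it by projecting and normalizing a fresh standard complex Gaussian vector, which we add to the history. The answer is $\approx$ this Gaussian vector.

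We always begin with backward queries on the columns of $\sqrt d\,V$. They give $G\approx g$, where $g$ is an $m\times r$ standard Gaussian matrix. Let $\mathcal B_j$ and $\mathcal F_j$ be the spans of the later backward and forward answers for $U_j$. Then
$$U_j\mathcal L_j=\operatorname{ran}V\oplus U_j\mathcal B_j\oplus\mathcal F_j$$
is an orthogonal decomposition. Also $\sum_jP_{\mathcal F_j}\le1+o(1)$, because independent Gaussian vectors are asymptotically orthogonal.

Call $\psi$ *explored* if it lies in every $U_j\mathcal L_j$. It follows that every explored $\psi\perp\operatorname{ran}V$ satisfies
$$\sum_j|P_{\mathcal B_j}U_j^\dagger\psi|^2\ge(k-1-o(1))|\psi|^2. \tag{3}$$

### B. The construction

For independent standard Gaussian rows $g,h\in\mathbb C^r$, define
$$a=\frac{|g|}{\sqrt r},\qquad \hat g=\frac g{|g|},\qquad y=\sqrt2\,\mathrm{Re}(h\hat g^\dagger),\qquad h^\perp=h-\frac{y\hat g}{\sqrt2}.$$
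Here $y$ is a real standard normal variable, independent of $g$.

Take $b\in\mathbb R$ and a real function $u(a,y)$, locally Lipschitz in $y$, with $u,\partial_yu\in L^2$ and $\mathbb E[au]=0$. Set
$$F(g,h)=u(a,y)\,\hat g/\sqrt2+b\,h^\perp ,$$
$$\beta=\frac{\mathbb E[uy]+(2r-1)b}{2r},\quad \nu=\frac{\mathbb Eu^2+(2r-1)b^2}{2r},\quad \nu'=\frac{\mathbb E(\partial_yu)^2+(2r-1)b^2}{2r}.$$
Functions of rows act on $m\times r$ matrices row by row.

**Proposition 1:** Let $\theta$ be $1/k$ or $1-1/k$, and suppose that
$$\beta^2>\theta\max(\nu,\nu'). \tag{4}$$
For every $\epsilon>0$, a bounded number of queries produces a standard Gaussian $m\times r$ matrix $h$, independent of $g$, with the following property. W.h.p., $F(g,h)$ is within Frobenius distance $\epsilon\sqrt d$ of a matrix whose columns lie in $\ker A^\dagger$ if $\theta=1/k$, and in $\operatorname{ran}A$ if $\theta=1-1/k$.

The matrix $h$ is a fixed real combination of Gaussian matrices from backward queries and one auxiliary Gaussian matrix.

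*Proof:* All functions below are equivariant under right multiplication of the rows by $U(r)$. Their $r\times r$ second moments are therefore multiples of the identity, and we write them as scalars. In particular $\mathbb Eg^\dagger F=0$, $\mathbb Eh^\dagger F=\beta$, and $\mathbb EF^\dagger F=\nu$.

Put $t=\sqrt{\theta\nu}/\beta$, so that $|t|<1$. With an auxiliary Gaussian $\xi$, define
$$\varphi(h')=\pm\frac{F\big(g,\,th'+\sqrt{1-t^2}\,\xi\big)-\sqrt{\theta\nu}\,h'}{\sqrt{(1-\theta)\nu}} .$$
We take the plus sign for the range and the minus sign for the kernel. Then
$$\mathbb E\varphi^\dagger\varphi=1,\qquad \mathbb Eg^\dagger\varphi=\mathbb Eh'^\dagger\varphi=0. \tag{5}$$

If $h'$ and $h''$ have correlation $\varrho$, the Hermite expansion gives $\mathbb E\varphi(h')^\dagger\varphi(h'')=\Psi(\varrho)$, a power series with nonnegative coefficients. It satisfies $\Psi(1)=1$. Its derivative at 1 is the normalized Gaussian Dirichlet energy of $\varphi$, so by Eq. (4)
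$$\Psi'(1)=\frac{t^2\nu'-\theta\nu}{(1-\theta)\nu}<1 .$$

Let $\mathcal N=(AA^\dagger-1)/\sqrt{k-1}$. Block $j$ of $\mathcal NX$ is
$$(k-1)^{-1/2}\,U_j^\dagger\sum_{l\ne j}U_lX_l .$$
Starting from another auxiliary Gaussian $h^0$, we construct jointly Gaussian matrices with
$$h^{n+1}\approx\mathcal N\varphi^n,\qquad \varphi^n=\varphi(h^n),\qquad \mathbb E\,h^{n+1\,\dagger}h^{l+1}=\mathbb E\,\varphi^{n\dagger}\varphi^l. \tag{6}$$
The last identity refers to a single row.

To carry out step $n$, apply Gram–Schmidt to the row functions $\varphi^0,\dots,\varphi^n$. The coefficients are deterministic and real. If no new function appears, no query is needed. Otherwise call the new normalized function $\chi$.

By Eq. (5) and Gaussian regression, $\chi$ is orthogonal to $g$ and to all Gaussians from earlier backward queries. By construction it is orthogonal to the earlier forward queries. The law of large numbers then shows that the columns of each block $\chi_j$ are, up to $\approx$, legitimate forward queries. We make these queries.

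The answers $U_j\chi_j$ are $\approx$ fresh independent Gaussians. Hence the columns of $(k-1)^{-1/2}\sum_{l\ne j}U_l\chi_l$ are, up to $\approx$, legitimate backward queries for $U_j$. Making them gives $\mathcal N\chi\approx\zeta$, a fresh Gaussian matrix.

Define $h^{n+1}$ by replacing each $\chi$ in the expansion of $\varphi^n$ by its $\zeta$. This proves Eq. (6).

The correlation $\varrho_n$ of $h^n$ and $h^{n+1}$ obeys $\varrho_0=0$ and $\varrho_{n+1}=\Psi(\varrho_n)$. By convexity, $1-\varrho_n\le\Psi'(1)^n$. For large fixed $n$, the matrix $h'=h^n$ therefore equals $\mathcal N\varphi^n$ to any prescribed accuracy.

Take $h=th'+\sqrt{1-t^2}\,\xi$. In the range case, $F$ is proportional to $\varphi^n+\sqrt{k-1}\,h'$, which is close to $AA^\dagger\varphi^n$. In the kernel case, it is proportional to $h'-\sqrt{k-1}\,\varphi^n$, and $A^\dagger(\mathcal N-\sqrt{k-1})=0$. $\square$

### C. A spectral gap for adapted coefficients

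Coefficients built from $h$ depend on the bases, so Lemma 1(ii) does not apply to them directly. The next result excludes outlying eigenvalues.

**Proposition 2:** Let $T(a,y)$ take values in a compact subset of $(0,\infty)$, and put
$$\tau=\mathbb ET+\frac1{2r}\max\{0,\mathbb E[T(y^2-1)]\}.$$
Evaluate $T$ on the rows of the matrices $g,h$ of Proposition 1. For every $\lambda<(k-1)/\tau$, w.h.p.
$$(1-\Pi)H(1/T)(1-\Pi)\ge\lambda(1-\Pi).$$

*Proof:* We first treat explored vectors, allowing any bounded number of further queries. For a single row,
$$\mathbb E[Th^\dagger h]=\mathbb ET+\mathbb E[T(y^2-1)]/(2r)\le\tau .$$
Gaussian directions orthogonal to $g$ and $h$, including all later ones, are independent of $T$. By the law of large numbers, the compression of $\operatorname{diag}T$ to $\mathcal B_j$ has norm at most $\tau+o(1)$.

For a positive invertible operator $T$ and a projector $P$,
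$$PTP\le\tau P\quad\Longrightarrow\quad T^{-1}\ge P/\tau. \tag{7}$$
Together with Eq. (3), this shows that $M=H(1/T)-\lambda$ is w.h.p. nonnegative on explored vectors orthogonal to $V$.

Now let $\mathcal K=\sum_jU_j\mathcal L_j$ at the end of Proposition 1, and make backward queries until all of $\mathcal K$ is explored. Given the history, the compression of $H(1/T)$ to $\mathcal K^\perp$ is a sum of independent Haar conjugates of compressions of $\operatorname{diag}(1/T)$. By interlacing, the inverse of each compression has normalized trace $\mathbb ET+o(1)$. Lemma 1(ii) shows that the compression $M'$ of $M$ to $\mathcal K^\perp$ has its spectrum in a fixed compact subinterval of $(0,\infty)$, w.h.p.

Fix $\psi_0\in\mathcal K$ orthogonal to $V$. On $\psi_0+\mathcal K^\perp$, the quadratic form of $M$ is minimized at
$$\psi_0-M'^{-1}P_{\mathcal K^\perp}M\psi_0 .$$
Replacing $M'^{-1}$ by a suitable fixed polynomial in $M'$ raises the value by at most $\epsilon'|\psi_0|^2$, for any chosen $\epsilon'>0$.

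The resulting vectors depend linearly on $\psi_0$. A bounded number of further queries computes and explores all of them, so the form is nonnegative on them. Hence $M\ge-\epsilon'$ on the complement of $V$. Since $\epsilon'$ and $\lambda$ were arbitrary, the claim follows. $\square$

## V. The threshold for strict completeness

The number $6r+1$ enters through two explicit functions, which we construct in Appendix B.

**Lemma 4:** Let $r\ge1$.

(a) For $k=6r+1$ there is a function $T$ as in Proposition 2 with $\tau<1-1/k$, such that $u=a/T-a$ and $b=0$ satisfy the hypotheses of Proposition 1 with $\theta=1/k$.

(b) For $k=6r$ there is a function $Q(a,y)\ge0$ with $\mathbb EQ=1$, $\mathbb EQ^2<\infty$, and $(\mathbb E\sqrt Q)^2>1-1/k$, such that $u=Q/a-a$ and some $b$ satisfy those hypotheses with $\theta=1-1/k$.

The first function yields a measured observable whose approximate ground space is $\Pi$. The second yields a direction tangent to the rank-$r$ matrices whose data can be imitated by a highly mixed state.

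### A. Sufficiency of $6r+1$ bases

*Proof of Theorem 1(a):* Extra bases can be discarded at the cost of a constant, so let $k=6r+1$. Take $T$ from Lemma 4(a), apply Proposition 1 with accuracy $\epsilon$, and set $D=1/T-1$ and $H=H(D)$.

Multiplying the rows of $g$ by $D$ gives $Dg=\sqrt{2r}\,F$. Also $\sqrt d\,HV=A^\dagger DG\approx A^\dagger Dg$. Propositions 1 and 2 therefore give, w.h.p.,
$$\|H\Pi\|\le2\sqrt{rk}\,\epsilon,\qquad(1-\Pi)H(1-\Pi)\ge\gamma_0(1-\Pi).$$
Neither $\gamma_0>0$ nor the bound $D_{\max}$ on $|D|$ depends on $\epsilon$.

Write $X-\rho=\Delta+X_\perp$, where $X_\perp=(1-\Pi)X(1-\Pi)\ge0$. Let $e=\|\mathcal M[X-\rho]\|_1$. Lemma 1(iv) and the properties of $H$ give
$$c_0\|\Delta\|_1\le e+\mathrm{Tr}X_\perp,$$
$$\gamma_0\,\mathrm{Tr}X_\perp\le\mathrm{Tr}\,HX_\perp\le kD_{\max}e+2\|H\Pi\|\,\|\Delta\|_1 .$$
Choose $\epsilon$ so that $2\|H\Pi\|\le\gamma_0c_0/2$. Then $\mathrm{Tr}X_\perp$ and $\|\Delta\|_1$ are both at most a constant times $e$. $\square$

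### B. Failure of $6r$ bases

*Proof of Theorem 1(b):* It suffices to treat $k=6r$. We show that for some $c\in(0,1)$, w.h.p., no $D$ satisfies
$$H(D)\ge1-\Pi,\qquad\mathrm{Tr}\,H(D)\Pi\le c. \tag{8}$$
The first constraint is strictly feasible. Semidefinite duality then gives $X\ge0$ with $\mathcal M[X]=\mathcal M[\Pi]$ and $\mathrm{Tr}\,X(1-\Pi)\ge c$. The state $\sigma=\rho+\lambda(X-\Pi)$ has the required properties.

*The tangent direction.* Take $Q$ from Lemma 4(b) and apply Proposition 1 with accuracy $\epsilon$. Put $z=\sqrt{2/r}\,F+g/r$. Its rows satisfy $\mathrm{Re}(z_ig_i^\dagger)=Q_i$. W.h.p. there is a matrix $Y$ with
$$\|z-AY\|_F\le2\epsilon\sqrt d,\qquad\|Y\|_F\le\|z\|_F .$$
Let $q_i=Q_i/\langle Q\rangle_j$ on block $j$. This is a profile, and w.h.p. $S(q)\le1-\gamma$ for a fixed $\gamma>0$. The pairs $(z_i,Q_i)$ are independent and identically distributed, with a law that does not depend on $\epsilon$.

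*Normalization.* Suppose that $D$ satisfies Eq. (8), and pass to a gauge of minimal scale. Let $B_0=\{|D|>s(D)\}$. Since $|B_0|\le(1-\gamma/2)d$, some unit vector is orthogonal to $V$ and to all $|e_i\rangle$ with $i\in B_0$. Testing Eq. (8) on it gives $ks(D)\ge1$.

After dividing by $s(D)$, we have a normalized $D$ with $H=H(D)\ge0$ and $\mathrm{Tr}\,H\Pi\le kc$. Lemma 3(a) gives $D\ge-kK$. Let $|G|^2$ denote the vector of squared row norms. Since $\mathrm{Tr}\,H\Pi=k\langle D|G|^2\rangle$ and $\langle|G|^2\rangle=r$,
$$\langle|D|\,|G|^2\rangle\le1+2kKr .$$

Let $B=\{|D|>L\}\cup\{q>L\}$. Its density $|B|/m$ is at most
$$\Pr(|g|^2\le L^{-1/2})+(1+2kKr)L^{-1/2}+L^{-1}+o(1).$$
By uniform integrability, $\langle q1_B\rangle$ and $\langle|z|^21_B\rangle$ are at most $\delta_L+o(1)$. Here $\delta_L\to0$ as $L\to\infty$, independently of $D$, $\epsilon$, and $c$. We take $L$ large enough that $\delta_L<\eta$, and require $Lc\le1$.

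*An approximate kernel element.* We have $(1-P_B)H(1-P_B)\le kL$. Positivity of $H$ gives
$$\|(1-P_B)HV\|_F^2\le kL\,\mathrm{Tr}\,H\Pi\le k^2Lc .$$
Recall that $\sqrt d\,HV=A^\dagger DG$. By changing only the rows of $DG$ indexed by $B$, we obtain a matrix $w$ with $A^\dagger w=\sqrt d\,(1-P_B)HV$.

Off $B\cup B_0$ we have $|w_i|\le|G_i|$. The set $B\cup B_0$ has weight at most $2\eta$, so Lemma 1(iii) bounds the remaining rows:
$$\|1_{B\cup B_0}w\|_F\le\sqrt K\,\big(\|A^\dagger w\|_F+\sqrt k\,\|G\|_F\big).$$
Thus $\langle|w|^2\rangle$ is bounded by a constant depending only on $r$.

*The contradiction.* Since $z$ is close to $AY$ and $A^\dagger w$ is small,
$$|\langle\mathrm{Re}\,zw^\dagger\rangle|=O\big(\epsilon+\sqrt{Lc}\big).$$
Off $B$, the number $\mathrm{Re}(z_iw_i^\dagger)$ equals $D_iq_i$ up to errors of mean modulus $o(1)$. Put $p=q1_{B^c}$. The Cauchy–Schwarz inequality gives
$$\langle|D|p\rangle\le C,\qquad\langle Dp\rangle\le C\big(\epsilon+\sqrt{Lc}+\sqrt{\delta_L}\big)+o(1),$$
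where $C$ depends only on $r$.

Take $\delta$ from Lemma 3 for this $C$. Choose $L$ large, and then $\epsilon$ and $c$ small, so that $B$ has weight at most $\delta$ and $\langle Dp\rangle<\delta$. This contradicts Lemma 3(b). $\square$

## VI. Summary and conclusions

In large dimension, $6r+1$ Haar-random bases are necessary and sufficient to determine a typical rank-$r$ state among all states. As soon as uniqueness holds, it comes with robustness that does not deteriorate with the dimension. Fewer bases can still certify a dominant eigenvalue, and the inequality $S(q)>1$ says when they do.

Our results are asymptotic, so they do not conflict with the finite-dimensional data of Ref. [1]. Theorem 1 concerns states chosen independently of the bases, as in those simulations. It shows that the failure set has vanishing measure, not that it has measure zero. We have not determined the number of random bases needed to remove the failure set entirely, or the thresholds for random product bases.

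## Appendix A: Proof of Lemma 1

(i) Voiculescu's theorem [14] states that independent Haar conjugates of bounded deterministic families with limiting distributions are asymptotically free. By passing to subsequences, the expected normalized traces approach their free values uniformly over deterministic choices.

Each normalized trace has Lipschitz constant $O(d^{-1/2})$, so a fixed deviation has probability $e^{-\Omega(d^2)}$. A sup-norm net of the diagonal entries has only $e^{O(d)}$ points, and a union bound completes the proof. This way of strengthening asymptotic freeness also appears in Ref. [15].

(ii) Consider any sequence of vectors $T$. By Haar invariance we may sort each block. Split the blocks into a large fixed number of nearly equal intervals, and replace $T$ by its maximum on each. This lowers $1/T$ and raises $\langle T\rangle_j$ by an arbitrarily small amount. Along a subsequence the step values converge.

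Collins and Male [16] proved that independent Haar unitaries are strongly asymptotically free from any strongly convergent deterministic family. That is, the norms of all polynomials converge to their free values. It therefore suffices to prove $\sum_j\tau_jT_j^{-1}\ge k-1$ for free positive invertible operators $T_j$ with means $\tau_j$.

In the free-product Hilbert space, let $P_j$ project onto the words that do not begin with $j$, including the empty word. Then $P_jT_jP_j=\tau_jP_j$ and $\sum_jP_j\ge k-1$. Equation (7) gives the inequality, which is a form of the bounds in Ref. [10].

For the last two parts we use a cap bound. A uniform unit vector in $\mathbb C^n$ lies in a given ball of radius $\delta$ with probability at most $(2\delta)^{2(n-1)}$.

(iii) A fixed unit vector $w\in\mathbb C^m$ has a block of norm at least $k^{-1/2}$. Conditioning on the other unitaries gives
$$\Pr\big(|A^\dagger w|\le2\sqrt k\,\epsilon\big)\le(4k\epsilon)^{2(d-1)} .$$
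The unit vectors with at most $(1-\gamma/2)d$ nonzero entries have an $\epsilon$-net of size at most $2^m(3/\epsilon)^{(2-\gamma)d}$. For small fixed $\epsilon$ the union bound tends to zero. Since $\|A\|=\sqrt k$, all these vectors then satisfy $|A^\dagger w|\ge\sqrt k\,\epsilon$.

(iv) The matrices in question have rank at most $2r$ and form a real space of dimension at most $2rd$. Fix one with $\|\Delta\|_1=1$. It has an eigenvalue of modulus at least $1/(2r)$.

Let $v$ be the coordinates of the corresponding eigenvector in basis $j$. Condition on the coordinates of the other eigenvectors with nonzero eigenvalues. If $\|\mathcal M[\Delta]\|_1\le2\epsilon$, then
$$\sum_i\big||v_i|^2-b_i\big|\le4rk\epsilon=:\delta^2 ,$$
where the numbers $b_i$ are fixed by the conditioning. Thus $v$ is within distance $\delta$ of the torus $|v_i|^2=\max(b_i,0)$.

For $\delta\le1$ the squared radii of this torus sum to at most 2. Covering each circle to accuracy $\delta/\sqrt d$ and using the arithmetic–geometric mean inequality, we cover the torus by $(C/\delta)^d$ balls of radius $\delta$. The cap bound, in dimension at least $d-2r+1$, bounds the probability for one basis by $C'^d\delta^{d-4r}$.

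The bases are independent. A union bound over a trace-norm $\epsilon$-net gives
$$(3/\epsilon)^{2rd}\,C'^{kd}\,(4rk\epsilon)^{k(d-4r)/2}.$$
This tends to zero for $k>4r$ and small fixed $\epsilon$. Since $\mathcal M$ is a contraction, we can take $c_0=\epsilon$. $\square$

## Appendix B: Proof of Lemma 4

Put $x=1/(6r)$ and
$$\mu_p=\mathbb Ea^p=\frac{\Gamma(r+p/2)}{r^{p/2}\,\Gamma(r)} .$$
We use four ratios,
$$J=\frac{\mu_{1/3}^2}{\mu_{2/3}},\quad W=\frac{\mu_{4/3}^2}{\mu_{2/3}},\quad R=\frac{\mu_{4/3}}{\mu_{2/3}^2},\quad P=\frac1{\mu_{2/3}\mu_{4/3}} .$$
Euler's product gives
$$\frac{\Gamma(z)^2}{\Gamma(z-t)\Gamma(z+t)}=\prod_{n\ge0}\Big(1-\frac{t^2}{(z+n)^2}\Big)\ge1-\frac{t^2}{z-1/2}.$$
Taking $(z,t)=(r+\frac16,\frac16)$, $(r+\frac23,\frac13)$, and $(r+\frac13,\frac13)$, we obtain
$$J\ge1-\frac x{6-12x},\qquad W\ge1-\frac{2x}{3(1+x)},\qquad R<\frac1{1-x}. \tag{B1}$$
Similarly, $P=\prod_{n\ge r}\big(1+\frac2{9n(n+1)}\big)$. Using $\ln(1+t)\ge t-t^2/2$ and $\sum_{n\ge r}[n(n+1)]^{-2}\le1/(3r^3)$, we get
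$$\ln P\ge\tfrac43x-\tfrac{16}9x^3. \tag{B2}$$

### 1. The function for $6r+1$ bases

For $\alpha>0$, take
$$T=\mu_{4/3}\,a^{2/3}\,e^{-\sqrt\alpha\,y+\alpha/2},\qquad u=a/T-a .$$
Then $\mathbb E[au]=0$ and $\tau=e^\alpha(1+3x\alpha)/P$. The other moments are
$$\mathbb E[uy]=\frac{\sqrt\alpha\,\mu_{1/3}}{\mu_{4/3}},\qquad\mathbb Eu^2=\frac{e^\alpha}W-1,\qquad\mathbb E(\partial_yu)^2=\frac{\alpha e^\alpha}W .$$
The requirement $\tau<1-1/k$ and Eq. (4) become
$$(1+x)(1+3x\alpha)e^\alpha<P,\qquad3(1+x)J>\max\Big\{\frac{e^\alpha-W}\alpha,\ e^\alpha\Big\}. \tag{B3}$$

For $r=1$, take $\alpha=1/25$. The left side of the first inequality is below $1.239$, while $P=9\sqrt3/(4\pi)>1.240$. In the second, $J\ge23/24$ makes the left side exceed $3.35$. Since $W=\Gamma(5/3)^2/\Gamma(4/3)>0.912$, the right side is below $3.23$.

For $r\ge2$ we have $x\le1/12$, and we take $\alpha=x/(3+6x)$. The logarithm of the left side of the first inequality is at most
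$$\frac{4x}3+\frac{x^2}{3+6x}-\frac{x^2}2+\frac{x^3}3 .$$
By Eq. (B2), it suffices that $\frac1{3+6x}+\frac{19x}9<\frac12$. The left side is convex, and the inequality holds at $x=0$ and $x=1/12$.

For the second inequality, Eq. (B1) and $(e^\alpha-1)/\alpha\le1+x/5$ give
$$3(1+x)J\ge3+\tfrac{12}5x-\tfrac35x^2>3+\tfrac{11}5x\ge\frac{e^\alpha-W}\alpha .$$
Also $e^\alpha<3$. This proves Eq. (B3).

Finally, clip $T$ to $[1/L,L]$ and rescale it so that $\mathbb E[a^2/T]=1$. All the moments above converge as $L\to\infty$, by dominated convergence. The strict inequalities therefore persist for large $L$. This proves part (a).

### 2. The function for $6r$ bases

Let $\alpha=\mu_{2/3}\big(\frac1{1-x}-R\big)$, which is positive by Eq. (B1). Define
$$Q_0=\big(a^{2/3}+\sqrt\alpha\,a^{1/3}y\big)^2,\qquad u_0=Q_0/a-a\,\mathbb EQ_0,\qquad b_0=3\sqrt\alpha .$$
We have $\mathbb EQ_0=\mu_{2/3}^2/(1-x)$. The expression being squared has mean $\mu_{2/3}$ and takes both signs, so $\mathbb E\sqrt{Q_0}>\mu_{2/3}$. Thus $Q=Q_0/\mathbb EQ_0$ satisfies $(\mathbb E\sqrt Q)^2>1-x=1-1/k$.

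Equation (4) is homogeneous, so we may check it for $u_0$ and $b_0$. We have $\mathbb E[au_0]=0$ and $\mathbb E[u_0y]=2\sqrt\alpha$, which gives $\beta=3\sqrt\alpha\,(1-x)$. Equation (4) then holds exactly when both of the following are less than $6\alpha$:
$$\mathbb E(\partial_yu_0)^2=4\alpha+4\alpha^2\mu_{-2/3},$$
$$\mathbb Eu_0^2=6\alpha+\mu_{2/3}+3\alpha^2\mu_{-2/3}-(\mathbb EQ_0)^2 .$$
Here $\mu_{-2/3}=\mu_{4/3}/(1-2x)\le3/2$. Since $R\ge1$, we also have $\alpha\le1/5$, and the first condition follows. Dividing the second condition by $\mu_{2/3}^4$ turns it into
$$\mu_{2/3}^{-3}+\frac{3R}{1-2x}\Big(\frac1{1-x}-R\Big)^2<\frac1{(1-x)^2}. \tag{B4}$$

To bound the first term, let $\omega_r=(1+2x+\frac83x^2)\mu_{2/3}^3$. Then
$$\frac{\omega_r}{\omega_{r+1}}=\frac{(27r^2+9r+2)(r+1)^3}{(27r^2+63r+38)(r+\frac13)^3}>1 ,$$
because the numerator exceeds the denominator by $16/27$. Since $\omega_r\to1$, we conclude that $\mu_{2/3}^{-3}<1+2x+\frac83x^2$.

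For the second term, Gauss's summation formula gives $R={}_2F_1(-\frac13,-\frac13;r;1)$, a series of positive terms. Its first three terms give $R\ge1+\frac23x+\frac49x^2$. For $x\le1/6$ it follows that
$$0<\frac1{1-x}-R\le\frac x3\Big(1+\frac73x\Big).$$

With these bounds and $R<1/(1-x)$, Eq. (B4) reduces to
$$(1-x)\big(1+\tfrac73x\big)^2<(1-2x)(1+10x-8x^2).$$
The right side minus the left side equals $\frac x9(39-259x+193x^2)$, which is positive for $0<x\le1/6$. This proves part (b). $\square$
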